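\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The Minimax Rate of Uniform Calibration with Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mannor and Stoltz showed that a forecaster facing $A$ outcomes can be calibrated uniformly over all Borel sets of forecasts, at the rate $T^{-1/(A+1)}$. We determine the minimax rate for this criterion when $A$ lies between a multiple of $(\ln T)^2$ and $T$. It equals
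\[
\sqrt{A/T}\;+\;\sqrt{\ln A}\,\big/\,(\ln T)^{3/2},
\]
up to a constant factor when $T$ is polynomial in $A$ and up to a factor of order $\sqrt{\ln\ln T}$ in general. Thus, for a fixed small $\e$ and large $A$, the number of rounds needed against an adversary is of order $A/\e^2$, as for estimating a distribution from independent draws. The best earlier bound was $A^{O(1/\e)}$. Our forecaster runs in polynomial time. It first approaches, in Blackwell's sense, the cone of negative semidefinite matrices, and then refines its output with the harmonic weights of Fishelson and Mohri.
\end{abstract}

\section{Motivation.}

Peng~\cite{Peng} described the classical theory of calibration as follows:
\begin{quote}
{\small While asymptotically calibrated strategies are known to exist, they suffer from the curse of dimensionality: the best known algorithms require $\exp(d)$ days to achieve non-trivial calibration.}
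\end{quote}
The standard example is the forecaster of Mannor and Stoltz~\cite{MS}. Building on Foster and Vohra~\cite{FV} and Foster~\cite{Fo}, they derived from Blackwell's approachability theorem~\cite{Bla} a forecaster for $A$ outcomes whose error after $T$ rounds is at most $T^{-1/(A+1)}$, up to a logarithm and a constant depending on $A$.

Recent work has measured this curse for the $\ell^1$--calibration score. Peng~\cite{Peng} and Fishelson, Golowich, Mohri, and Schneider~\cite{FGMS} showed that $A^{\tilde O(1/\e^2)}$ rounds suffice for accuracy $\e$. Fishelson and Mohri~\cite{FM} lowered the exponent to $O(1/\e)$. Zou proved that $A^{(2+o(1))/\e}$ rounds are necessary and sufficient in high dimension; see Tang~\cite{Tang}, who also treats cubes and balls.

The main rate of~\cite{MS}, however, is stated for another criterion, called \emph{uniform calibration}. It requires that for every Borel set $B$ of forecasts, the outcomes of the rounds with a forecast in $B$ be distributed, on average, as announced. This is what a user of the forecasts needs if he acts on them by an arbitrary rule, for instance one based on a risk measure: $B$ is then the set of forecasts that trigger a given action. The two criteria are equivalent for fixed $A$, and as far as we know all existing bounds for uniform calibration are inherited from the $\ell^1$--score.

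We show that the two criteria behave very differently when $A$ is large. For every $A\geq \e^{-2}$, the number of rounds required for uniform calibration is
\[
\Theta\bigl(A/\e^{2}\bigr)\;+\;\exp\Bigl(\Theta\bigl((\ln A)^{1/3}\,\e^{-2/3}\bigr)\Bigr),
\]
up to a factor $(\ln(1/\e))^{1/3}$ in the exponent. The first term is the cost of learning one distribution from independent draws. The second is the cost of facing an adversary; for fixed $\e$ it grows more slowly than every power of $A$.

\bigskip
Our forecaster has two stages. The first is an approachability strategy on a grid, as in~\cite{MS}, but the grid is far too small to cover the simplex. It only approximates each linear statistic in mean square, as in Maurey's empirical method~\cite{Pi}, and a matrix-valued payoff turns this weaker property into a guarantee for all statistics at once. The second stage is the harmonic-weights forecaster of~\cite{FM}, run separately for each grid point. The gain comes from the fact that the errors of the two stages multiply.

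Our main lower bound starts from the randomly labeled trees of~\cite{Peng} and from the device, due to Zou and refined in~\cite{Tang}, of choosing a fresh test at each round. These arguments use a different test for each forecast, which uniform calibration does not allow. We arrange the outcomes so that a single random test, the sign of a branching random walk, is correlated with all of them.

\section{Setup and statement of the main result.}

Let $\cA$ be a set of $A\geq2$ outcomes, let $\cP\subset\R^A$ be the simplex of distributions over $\cA$, and let $\delta_a$ be the Dirac mass at $a$. At each round $t=1,\ldots,T$, the forecaster picks $P_t\in\cP$ and Nature simultaneously picks $a_t\in\cA$. Both may randomize and use the past. The uniform calibration error of~\cite[Section~4.2]{MS} is
\[
U_T=\sup_{B\subset\cP\ \mathrm{Borel}}\ \Biggl\|\frac1T\sum_{t=1}^T\ind_{\{P_t\in B\}}\bigl(\delta_{a_t}-P_t\bigr)\Biggr\|_1 .
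\]
We write $V(A,T)=\inf\sup\E\,U_T$, the infimum being over forecasters and the supremum over strategies of Nature. The letters $\gamma$ and $\Gamma$ denote positive absolute constants, whose values may change from line to line.

\begin{theorem}\label{th:main}
For all $A,T\geq2$,
\begin{equation}\label{eq:up}
V(A,T)\leq\Gamma\left(\sqrt{\frac AT}+\frac{\sqrt{\ln A}}{(\ln T)^{3/2}}\right),
\end{equation}
and this bound is achieved in time polynomial in $A$ and $T$. Conversely, $V(A,T)\geq\gamma$ if $T\leq A$. If $17\lceil\log_2T\rceil^2\leq A\leq T$, then
\begin{equation}\label{eq:low}
V(A,T)\geq\gamma\left(\sqrt{\frac AT}+\frac1{\sqrt\kappa}\,\frac{\sqrt{\ln A}}{(\ln T)^{3/2}}\right),
\qquad\text{where}\quad\kappa=1+\ln\frac{\ln T}{\ln A}.
\end{equation}
The lower bounds hold for strategies of Nature that ignore the forecasts.
\end{theorem}

Some lower bound on $A$ is necessary in~\eqref{eq:low}, since for fixed $A$ the error is polynomially small in $T$ by~\cite{MS}. The theorem does not determine the rate for $A<17\lceil\log_2T\rceil^2$, a range that contains the binary problem studied in~\cite{DDF}. We also leave open whether the factor $\sqrt\kappa$ belongs to the true rate.

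\bigskip
We now record some elementary properties of $U_T$. The bias of a forecast $P$ is the vector
\[
b_P=\sum_{t:\,P_t=P}\bigl(\delta_{a_t}-P\bigr),
\]
and sums over $P$ range over the distinct forecasts used. For $x\in\R^A$ and $F\subset\cA$ we write $x(F)=\sum_{a\in F}x(a)$. By duality,
\begin{equation}\label{eq:dual}
T\,U_T=\max_{v\in\{-1,1\}^A}\sum_P(v\cdot b_P)^+,
\qquad\text{and}\qquad
\sum_P|v\cdot b_P|\leq2T\,U_T\quad\text{for all }v\in[-1,1]^A.
\end{equation}
Since $b_P(\cA)=0$, the quantity $\max_F\frac1T\sum_P|b_P(F)|$ lies between $U_T/2$ and $U_T$. So uniform calibration says that every event $F$ is calibrated conditionally on the whole forecast.

\begin{lemma}\label{lm:kh}
Let $\rho_1,\ldots,\rho_I:\cP\to[0,1]$ have a sum at most $1$, and let $d_i=\sum_P\rho_i(P)\,b_P$. Then
\[
\sum_{a\in\cA}\Bigl(\sum_{i=1}^I d_i(a)^2\Bigr)^{1/2}\leq\sqrt8\;T\,U_T.
\]
\end{lemma}

\begin{proof}
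Let $\sigma_i$ be independent uniform signs. Khintchine's inequality $\|x\|_2\leq\sqrt2\,\E|\sum_i\sigma_ix_i|$ (see~\cite{Sz}) bounds the left-hand side by $\sqrt2\,\E\|\sum_i\sigma_id_i\|_1$. The vector $\sum_i\sigma_id_i$ is a combination of the $b_P$ with coefficients in $[-1,1]$, so its $\ell^1$--norm is at most $2T\,U_T$ by~\eqref{eq:dual}.
\end{proof}

\begin{remark}
Consider a player with $I$ actions whose payoffs $r(i,a)$ lie in the unit ball of any normed space. Suppose that he plays a mixed action $\rho(P_t)$, where $\rho$ is an arbitrary rule. Extending $r$ bilinearly, Lemma~\ref{lm:kh} and the Cauchy--Schwarz inequality give
\[
\Biggl\|\frac1T\sum_{t=1}^T\Bigl(r\bigl(\rho(P_t),a_t\bigr)-r\bigl(\rho(P_t),P_t\bigr)\Bigr)\Biggr\|\leq\frac1T\sum_{i=1}^I\|d_i\|_1\leq\sqrt{8I}\;U_T.
\]
In particular, if $r(\rho(P),P)$ belongs to a convex set for all $P$, then his average payoff is within $\sqrt{8I}\,U_T$ of that set. This quantifies the passage from calibration to approachability in Perchet~\cite{Per}. A single sequence of forecasts serves all such players at once.
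\end{remark}

\section{A geometric construction of a uniformly calibrated forecaster.}\label{sec:up}

This section proves~\eqref{eq:up}. We state the form of Blackwell's theorem that we need, describe the two stages, and then discuss their computation. The parameters are
\[
n=\left\lfloor\frac{\ln T}{4\ln A}\right\rfloor,\qquad
\tau=\bigl\lceil T^{1/4}\bigr\rceil,\qquad
H=\sum_{i=1}^\tau\frac1i\geq\frac{\ln T}4.
\]

\subsection{Approachability of the negative semidefinite cone.}

We equip the symmetric $A\times A$ matrices with the Frobenius inner product and norm. Let $M^+$ denote the positive part of $M$. Then $M-M^+$ is the projection of $M$ onto the cone of negative semidefinite matrices, and $\|M^+\|_F$ is the distance from $M$ to this cone. The next lemma is Blackwell's theorem~\cite{Bla}; we include its proof because our payoff functions vary with time.

\begin{lemma}\label{lm:bla}
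Let $\cG$ be a finite set. At each round $t$, let $m_t$ be a function from $\cG\times\cA$ to the symmetric matrices of norm at most $4$, determined by the past and extended bilinearly to distributions. Assume that for every $q\in\cP$ there is a distribution $\psi$ over $\cG$ with $m_t(\psi,q)\preceq0$. Then the forecaster can draw $g_t\in\cG$ in such a way that $M_t=\sum_{s\leq t}m_s(g_s,a_s)$ satisfies $\E\|M_T^+\|_F\leq4\sqrt T$ against every strategy of Nature.
\end{lemma}

\begin{proof}
Since $M_{t-1}^+\succeq0$, the assumption and the minimax theorem provide a distribution $\psi_t$ such that
\begin{equation}\label{eq:bla}
\bigl\langle M_{t-1}^+,\,m_t(\psi_t,a)\bigr\rangle\leq0\qquad\text{for all }a\in\cA.
\end{equation}
Draw $g_t$ from $\psi_t$. Comparing $M_t$ with the projection of $M_{t-1}$ gives $\|M_t^+\|_F\leq\|M_{t-1}^++m_t(g_t,a_t)\|_F$. We expand the square and use~\eqref{eq:bla} to get $\E\|M_t^+\|_F^2\leq\E\|M_{t-1}^+\|_F^2+16$.
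\end{proof}

\subsection{Application to the choice of a coarse forecast.}

If $n\geq1$, the grid $\cG$ is the set of empirical distributions of $n$ outcomes. If $n=0$, it consists of one arbitrary distribution. In both cases its size $N$ is at most $A^n\leq T^{1/4}$.

At each round the first stage selects a grid point $g_t$. For each $g\in\cG$, we cut the rounds with $g_t=g$ into consecutive \emph{blocks} of $\tau$ rounds, denoted by $(g,1),(g,2),\ldots$ Let $J_g$ be the number of these blocks that are complete at time $T$. For $1\leq j\leq J_g$, let $Y_{g,j}\in\cP$ be the empirical distribution of the outcomes in block $(g,j)$. The first stage controls
\[
\Delta=\max_{v\in\{-1,1\}^A}\ \frac\tau T\sum_{g\in\cG}\sum_{j=1}^{J_g}\bigl(v\cdot(Y_{g,j}-g)\bigr)^2.
\]

\begin{proposition}\label{pr:coarse}
The points $g_t$ can be selected so that $\E\,\Delta\leq16\bigl(\ln A/\ln T+T^{-1/4}\bigr)$ against every strategy of Nature.
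\end{proposition}

\begin{proof}
If $n=0$, then $\Delta\leq4\leq16\ln A/\ln T$. Assume $n\geq1$.

At the start of round $t$, let $k_g\in\{0,\ldots,\tau-1\}$ be the number of rounds in the unfinished block of $g$, and let $S_g$ be the sum of $\delta_{a_s}-g$ over these rounds. Put $u_g=S_g/(\tau+k_g+1)$ and define the payoff
\[
m_t(g,a)=u_g(\delta_a-g)^{\top}+(\delta_a-g)u_g^{\top}-u_gu_g^{\top}-\frac1n\diag(\delta_a).
\]
Its norm is at most $4$, because $\|\delta_a-g\|_2\leq\sqrt2$ and $\|u_g\|_2\leq\sqrt2/2$. For $q\in\cP$, completing the square gives
\[
m_t(g,q)\preceq(q-g)(q-g)^{\top}-\frac1n\diag(q).
\]
Let $\psi$ be the law of the empirical distribution $g$ of $n$ independent draws from $q$. Under $\psi$, the mean of $(q-g)(q-g)^\top$ is $(\diag(q)-qq^\top)/n$. Hence $m_t(\psi,q)\preceq0$, and we select the $g_t$ by Lemma~\ref{lm:bla}.

Fix $v\in\{-1,1\}^A$. To a block that currently has $k$ rounds and sum $S$, we attach the potential $(v\cdot S)^2/(\tau+k)$. Consider a round $t$ with $g_t=g$, and write $k=k_g$, $s=v\cdot S_g$, $y=v\cdot(\delta_{a_t}-g)$, and $w=v\cdot u_g=s/(\tau+k+1)$. The total potential increases by
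\[
\frac{(s+y)^2}{\tau+k+1}-\frac{s^2}{\tau+k}\;\leq\;2wy-w^2+\frac4\tau\;=\;v^\top m_t(g_t,a_t)\,v+\frac1n+\frac4\tau.
\]
An empty block has potential $0$, and a complete block $(g,j)$ has potential $\frac\tau2(v\cdot(Y_{g,j}-g))^2$. We sum over $t$ and use $v^\top M_Tv\leq A\|M_T^+\|_F$, which holds for all $v$ simultaneously. This yields
\[
\Delta\leq\frac{2A\|M_T^+\|_F}T+\frac2n+\frac8\tau,
\qquad\text{hence}\qquad
\E\,\Delta\leq\frac{8A}{\sqrt T}+\frac2n+\frac8\tau.
\]
Finally, $n\geq1$ implies $A\leq T^{1/4}$ and $n\geq\ln T/(8\ln A)$.
\end{proof}

\subsection{Refinement of the coarse forecast.}\label{sec:refine}

The harmonic weights used below, and their analysis through the discrete Hilbert transform, are due to Fishelson and Mohri~\cite{FM}; see also~\cite{Tang}. We apply this analysis to the scalar sequences $v\cdot(Y_{g,j}-g)$, which the first stage has made small.

Set $Y_{g,j}=g$ for $j\leq0$, and define
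\[
w_i=\frac1{iH}\quad(1\leq i\leq\tau),\qquad\qquad R_{g,j}=\sum_{i=1}^\tau w_i\,Y_{g,j-i}\in\cP.
\]
When round $t$ belongs to block $(g,j)$, the forecaster draws an index $i$ with probability $w_i$, using fresh randomness, and announces
\[
P_t=R_{g,j-i}.
\]
This forecast depends only on completed blocks. We call $(g,j-i)$ the \emph{tag} of the round.

\begin{proposition}\label{pr:fine}
Let $\Lambda=N\tau+\lfloor T/\tau\rfloor$. Against every strategy of Nature,
\[
\E\,U_T\leq\frac{4\sqrt{\E\,\Delta}}H+\frac{4N\tau^2}T+3\sqrt{\frac{A+\Lambda}T}.
\]
\end{proposition}

\begin{proof}
The possible tags are the pairs $(g,j)$ with $1-\tau\leq j\leq J_g$. Those with $j\leq0$ exist from the start, and a tag $(g,j)$ with $j\geq1$ is created when block $(g,j)$ is completed. We number the tags in order of creation. Each thus receives a number in $\{1,\ldots,\Lambda\}$ before it can be used.

For a tag $\ell=(g,j)$, let $b_\ell$ be the sum of $\delta_{a_t}-P_t$ over the rounds with this tag, and let
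\[
\beta_\ell=\sum_{i=1}^\tau w_i\sum_{t\in\text{block }(g,j+i)}\bigl(\delta_{a_t}-R_{g,j}\bigr),
\]
where blocks that do not exist are empty. For unassigned numbers $\ell$ we set $b_\ell=\beta_\ell=0$. The tag of a round determines its forecast, so~\eqref{eq:dual} gives
\begin{equation}\label{eq:split}
T\,U_T\leq\max_{v}\sum_\ell|v\cdot\beta_\ell|+\max_{v}\max_{\sigma\in\{0,1\}^\Lambda}\sum_\ell\sigma_\ell\;v\cdot(b_\ell-\beta_\ell),
\end{equation}
where $v$ ranges over $\{-1,1\}^A$.

\emph{The second term.} Given the past, $g_t$, and $a_t$, the index drawn at round $t$ has law $(w_i)$. For fixed $v$ and $\sigma$, the last sum in~\eqref{eq:split} is therefore a sum of $T$ martingale differences, each with a conditional range of length at most $4$. By Hoeffding's lemma, the expected maximum over the $2^{A+\Lambda}$ pairs $(v,\sigma)$ is at most $\sqrt{8T(A+\Lambda)\ln2}\leq3\sqrt{T(A+\Lambda)}$.

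\emph{The first term.} Call a tag $(g,j)$ \emph{regular} if $0\leq j\leq J_g-\tau$. At most $2N\tau$ tags are not regular, and each satisfies $|v\cdot\beta_\ell|\leq2\tau$. They contribute at most $4N\tau^2$.

Fix $v$. Let $z_{g,j}=v\cdot(Y_{g,j}-g)$ for $1\leq j\leq J_g$, and $z_{g,j}=0$ for all other integers $j$. For a regular tag $\ell=(g,j)$, the blocks $(g,j+1),\ldots,(g,j+\tau)$ are complete, so that
\[
v\cdot\beta_\ell=\frac\tau H\sum_{i=1}^\tau\frac{z_{g,j+i}-z_{g,j-i}}i.
\]
The sum on the right is a convolution in $j$, whose Fourier multiplier has modulus $2\,|\sum_{i\leq\tau}\sin(i\theta)/i|$. These sine sums are classically bounded by $\int_0^\pi x^{-1}\sin x\,dx<2$, for all $\tau$ and $\theta$; see~\cite[Chapter~II]{Zy}. Parseval's identity then gives
\begin{equation}\label{eq:hilb}
\sum_{\ell\text{ regular}}(v\cdot\beta_\ell)^2\leq\frac{16\tau^2}{H^2}\sum_{g,j}z_{g,j}^2\leq\frac{16\,\tau T\Delta}{H^2}.
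\end{equation}
There are at most $T/\tau$ regular tags. By the Cauchy--Schwarz inequality they contribute at most $4T\sqrt\Delta/H$, whatever $v$ is. We conclude by Jensen's inequality.
\end{proof}

We have $N\tau^2\leq4T^{3/4}$ and $\Lambda\leq3T^{3/4}$. Propositions~\ref{pr:coarse} and~\ref{pr:fine} therefore give
\[
\E\,U_T\leq3\sqrt{\frac AT}+\frac{64\sqrt{\ln A}}{(\ln T)^{3/2}}+\Gamma\,T^{-1/8}.
\]
This proves~\eqref{eq:up}, since $T^{-1/8}\leq\Gamma(\ln T)^{-3/2}$.

\subsection{Computation of the forecaster.}

Although $\Delta$ is a maximum over $2^A$ sign vectors, the forecaster never enumerates them. At each round it computes $M_{t-1}^+$ by diagonalizing an $A\times A$ matrix. It then finds $\psi_t$ in~\eqref{eq:bla} by a linear program with $N\leq T^{1/4}$ variables and $A$ constraints, and averages $\tau$ stored distributions. Exact solutions are not needed: if the right-hand side of~\eqref{eq:bla} is relaxed to $1$, the bound of Lemma~\ref{lm:bla} becomes $\sqrt{18T}$. The total time is polynomial in $A$ and $T$.

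\begin{remark}
The horizon need not be known. The bound obtained on $T\,\E\,U_T$ also bounds the cumulative error if play stops at an earlier deterministic round, and cumulative errors are subadditive over time intervals. Restarting the forecaster with horizons $2,4,8,\ldots$ thus gives~\eqref{eq:up} for all $T$ at once, with a larger constant.
\end{remark}

\section{Lower bounds and the number of rounds needed.}

We prove one lower bound for each term of~\eqref{eq:low}, and then complete the proof of Theorem~\ref{th:main}. We end with a comparison to earlier results.

\subsection{The cost of an adversary.}

\begin{proposition}\label{pr:tree}
Let $k,h\geq1$ be integers with $k(16k+1)^h\leq A$ and $T\leq2^{kh}$. There is a random sequence of outcomes on which every forecaster has $\E\,U_T\geq1/\bigl(18\,h\,k^{3/2}\bigr)$.
\end{proposition}

\begin{proof}
\emph{The outcomes.} Let $K=16k+1$. We identify a subset of $\cA$ with the pairs $(j,y)$, where $j\in\{1,\ldots,k\}$ and $y$ is a word of $h$ letters from $\{1,\ldots,K\}$. A \emph{cylinder} is the set of pairs with a given $j$ and a given nonempty prefix of $y$. Each pair lies in exactly $h$ cylinders.

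Take a complete binary tree of depth $kh$, and identify round $t$ with the $t$-th leaf from the left. Independently for each internal node, give its two children a uniformly random ordered pair of distinct letters. Layer $j$ of the tree consists of the depths $(j-1)h+1,\ldots,jh$. The \emph{word} of a node $x$ in layer $j$ is formed by the letters on the path to $x$, from depth $(j-1)h+1$ down to $x$ itself. Let $C(x)$ be the cylinder given by $j$ and this word.

At round $t$, Nature draws a fresh uniform index $j_t\in\{1,\ldots,k\}$. It outputs $a_t=(j_t,y)$, where $y$ is the word of the node at depth $j_th$ on the path to leaf $t$.

\emph{One test for each round.} Let $\cN_t$ consist of leaf $t$ and of the right siblings of the left children on the path to $t$. Put
\[
F_t=\bigcup_{x\in\cN_t}C(x).
\]
We establish three properties of these sets.
\begin{itemize}
\item[(i)] $F_t$ is a union of at most $kh+1$ disjoint cylinders.
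\item[(ii)] For $s\geq t$, at least one of the $k$ values of $j_s$ gives $a_s\in F_t$.
\item[(iii)] $\E\,P_t(F_t)\leq1/(8k)$.
\end{itemize}
For a right sibling $x\in\cN_t\setminus\{t\}$ in layer $j$, let $D(x)$ be the set of pairs $(j,y)$ such that $y$ first differs from the letters on the path to $t$ at the depth of $x$. The sets $D(x)$ are disjoint from each other and from $C(t)$. Each is a union of $K-1$ disjoint cylinders, one of which is $C(x)$. This proves~(i). Every leaf $s\geq t$ lies in the subtree of some $x\in\cN_t$, and $a_s\in C(x)$ when $j_s$ is the layer of $x$. This proves~(ii).

For~(iii), note that the outcomes before round $t$ involve no letter of a node in $\cN_t$. Given $P_t$ and the letters on the path to $t$, each $C(x)$ with $x\neq t$ is thus uniform among the $K-1$ cylinders of $D(x)$. As the $D(x)$ are disjoint, these cylinders have total expected $P_t$--mass at most $1/(K-1)$. Similarly, given $P_t$ and the letters of the strict ancestors of leaf $t$, the letter of this leaf takes each value with probability at most $1/(K-1)$. Hence $\E\,P_t(F_t)\leq2/(K-1)=1/(8k)$.

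\emph{One test for each forecast.} Call round $t$ \emph{good} if $P_t(F_t)\leq1/(4k)$. By~(iii), each round is good with probability at least $1/2$. For a forecast $P$, let $F^P=F_t$, where $t$ is the first good round with $P_t=P$; if there is none, let $F^P=\emptyset$. In both cases $P(F^P)\leq1/(4k)$, so that
\[
\sum_Pb_P(F^P)\geq\sum_{s\text{ good}}\ind_{\{a_s\in F^{P_s}\}}-\frac T{4k}.
\]
The letters of the tree and $P_1,\ldots,P_s$ determine whether round $s$ is good. If it is, they also determine $F^{P_s}$, which equals $F_t$ for some $t\leq s$. The index $j_s$ is independent of these variables. By~(ii),
\begin{equation}\label{eq:tests}
\E\sum_Pb_P(F^P)\geq\frac T{2k}-\frac T{4k}=\frac T{4k}.
\end{equation}

\emph{One test for all forecasts.} Attach to the cylinders $C$ independent standard Gaussian variables $\xi_C$, independent of the play. For each pair $a=(j,y)$, set
\[
G(a)=\frac1{\sqrt h}\sum_{C\ni a}\xi_C,\qquad\qquad v(a)=\sign G(a),
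\]
and set $v(a)=0$ for the remaining outcomes. Let $F$ be a union of $r\geq1$ disjoint cylinders $C_1,\ldots,C_r$, and let $Z=r^{-1/2}\sum_i\xi_{C_i}$. The standard Gaussian variables $G(a)$ and $Z$ have correlation $1/\sqrt{hr}$ if $a\in F$ and correlation $0$ otherwise. Sheppard's formula for the signs of two Gaussian variables gives
\[
\E_\xi\bigl[v(a)\sign Z\bigr]=\frac2\pi\arcsin\Bigl(\frac1{\sqrt{hr}}\Bigr)\,\ind_{\{a\in F\}}.
\]
Consequently, for every fixed $b\in\R^A$,
\[
\E_\xi|v\cdot b|\geq\bigl|\E_\xi[(v\cdot b)\sign Z]\bigr|\geq\frac2\pi\,\frac{|b(F)|}{\sqrt{hr}}.
\]
The vector $v$ does not depend on $F$. We may therefore apply this inequality to each $b_P$ with its own set $F^P$, for which $r\leq2kh$ by~(i). Together with~\eqref{eq:dual} and~\eqref{eq:tests}, this gives
\[
\E\,U_T\geq\frac1{2T}\,\E\sum_P|v\cdot b_P|\geq\frac1{\pi\sqrt{2kh^2}}\cdot\frac1{4k}\geq\frac1{18\,h\,k^{3/2}}.\qedhere
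\]
\end{proof}

\subsection{The cost of sampling.}

The usual lower bound for estimating a distribution does not apply here, since the forecaster may use later forecasts to offset earlier fluctuations. We show that it cannot do so for most outcomes at once.

\begin{proposition}\label{pr:iid}
If $T\leq A\,2^{\sqrt A}$ and the outcomes are independent and uniform, then every forecaster has $\E\,U_T\geq\gamma\min\bigl\{1,\sqrt{A/T}\bigr\}$.
\end{proposition}

\begin{lemma}\label{lm:poi}
There are absolute constants $\alpha>0$ and $A_0$ with the following property. Let $A\geq A_0$, $T\leq A\,2^{\sqrt A}$, and $P\in\cP$. Let $X_r(a)$ count the occurrences of $a$ among the first $r$ terms of a sequence of independent uniform outcomes, and let
\[
W_r=\sum_{a\in\cA}\min\Bigl\{\bigl(X_r(a)-rP(a)\bigr)^2,\ X_r(a)\Bigr\}.
\]
Then $\sum_{r=1}^Tr\,\Prob(W_r<\alpha r)\leq1/2$.
\end{lemma}

\begin{proof}
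There is an absolute $\eta>0$ such that, if $X$ is Poisson with mean $\mu>0$ and $0\leq x\leq2\mu$, then
\begin{equation}\label{eq:anti}
\Prob\Bigl(\min\bigl\{(X-x)^2,X\bigr\}\geq\eta\max\{1,\mu\}\Bigr)\geq\eta\min\{1,\mu\}.
\end{equation}
Indeed, for $\mu\leq1/4$ we use the event $X=1$. For $\mu$ above a suitable constant $\mu_0$, the events $\mu\leq X\leq\mu+\sqrt\mu$ and $X\geq\mu+2\sqrt\mu$ have probabilities bounded below by the central limit theorem, and $|X-x|\geq\sqrt\mu/2$ holds on one of them. For $1/4\leq\mu\leq\mu_0$, the values $1$ and $2$ have probabilities bounded below, and one of them is at distance at least $1/2$ from $x$.

Fix $r$, and replace the $X_r(a)$ for a moment by independent Poisson variables of mean $\mu=r/A$. At least $A/2$ outcomes satisfy $rP(a)\leq2\mu$. By Chernoff's bound, the event in~\eqref{eq:anti} occurs for at least $\frac\eta4\min\{A,r\}$ of them, except with probability $\exp(-\eta\min\{A,r\}/16)$. When it does, $W_r\geq\eta^2r/4$. The true counts are distributed as the Poisson variables conditioned on having sum $r$, an event of probability at least $1/(e\sqrt r)$. Hence
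\begin{equation}\label{eq:tail}
\Prob\bigl(W_r<\eta^2r/4\bigr)\leq e\sqrt r\,\exp\bigl(-\eta\min\{A,r\}/16\bigr).
\end{equation}
We also have $\Prob(W_r<1/4)\leq2r/A$. Indeed, $W_r\geq1/4$ unless the first term $a$ of the sequence satisfies $P(a)>1/(2r)$, and at most $2r$ outcomes do.

Choose $r_0\geq1$ with $\sum_{r>r_0}e\,r^{3/2}e^{-\eta r/16}\leq1/4$, and let $\alpha=\min\{\eta^2/4,\,1/(4r_0)\}$. We use~\eqref{eq:tail} for $r>r_0$ and the second bound for $r\leq r_0$. The sum in the statement is then at most
\[
\frac{2r_0^3}A+\frac14+e\,T^{5/2}e^{-\eta A/16},
\]
which is at most $1/2$ when $A$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:iid}]
The last outcome is independent of the forecasts and of the earlier outcomes. Comparing it with an independent copy and taking $B=\cP$ gives $\E\,U_T\geq(1-1/A)/T$. This settles the case $A<A_0$, in which $T$ is bounded. Assume $A\geq A_0$.

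Number the distinct forecasts $P^1,P^2,\ldots$ in order of first use. Take $T$ independent sequences of independent uniform outcomes, and let the outcome at the $r$-th use of $P^i$ be the $r$-th term of the $i$-th sequence. This does not change the law of the play. Whether $P^i$ exists, and its value if it does, are independent of the $i$-th sequence. Lemma~\ref{lm:poi} thus applies conditionally to each $i$; we write $W^i_r$ for the corresponding variables.

Let $r_i$ be the final number of uses of $P^i$. Since $\sum_ir_i=T$ and there are at most $T$ distinct forecasts,
\[
\E\sum_iW^i_{r_i}\geq\alpha T-\alpha\,\E\sum_i\sum_{r=1}^Tr\,\ind_{\{W^i_r<\alpha r\}}\geq\frac{\alpha T}2.
\]
Let $\omega(a)$ be the contribution of outcome $a$ to $\sum_iW^i_{r_i}$, and let $X(a)$ be the total number of occurrences of $a$. Then $\omega(a)\leq\sum_Pb_P(a)^2$ and $\omega(a)\leq X(a)$. We apply Lemma~\ref{lm:kh} to the indicators of the distinct forecasts. For every $Q>0$,
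\[
\sqrt8\;T\,U_T\geq\sum_a\sqrt{\omega(a)}\geq\frac1{\sqrt Q}\sum_a\omega(a)\,\ind_{\{X(a)\leq Q\}}\geq\frac1{\sqrt Q}\Bigl(\sum_a\omega(a)-\frac1Q\sum_aX(a)^2\Bigr).
\]
Now $\E\sum_aX(a)^2\leq T(1+T/A)$. The choice $Q=4(1+T/A)/\alpha$ gives $\sqrt8\;\E\,U_T\geq\alpha/(4\sqrt Q)$, which is the claim.
\end{proof}

\subsection{The minimax rate and the number of rounds.}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:iid} covers the case $T\leq A$. Let $L=\lceil\log_2T\rceil$ and assume $17L^2\leq A\leq T$. Then $T\leq2^{\sqrt A}$, so the same proposition gives the first term of~\eqref{eq:low}. For the second term, take
\[
h=\max\left\{1,\ \left\lfloor\frac{\ln A}{22\kappa}\right\rfloor\right\},\qquad\qquad k=\lceil L/h\rceil.
\]
We have $T\leq2^{kh}$ and $h\geq\ln A/(44\kappa)$. Since $h\leq L\leq3\ln T$, we also have $k\leq6\ln T/h$.

We check the condition on $A$ in Proposition~\ref{pr:tree}. If $h=1$, then $k(16k+1)\leq17L^2\leq A$. If $h\geq2$, then $k\leq264\,\kappa\ln T/\ln A$, so that $\ln(17k)\leq\ln4488+2(\kappa-1)\leq11\kappa$ and
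\[
k(16k+1)^h\leq(17k)^{2h}\leq e^{22\kappa h}\leq A.
\]
Therefore
\[
V(A,T)\geq\frac{\sqrt h}{18\,(6\ln T)^{3/2}}\geq\frac\gamma{\sqrt\kappa}\,\frac{\sqrt{\ln A}}{(\ln T)^{3/2}}.
\]
The larger of the two lower bounds is at least half their sum.
\end{proof}

Let $T^\star(A,\e)$ be the smallest $T$ with $V(A,T)\leq\e$.

\begin{corollary}\label{co:hor}
For all sufficiently small $\e$ and all $A\geq\e^{-2}$,
\[
\max\left\{\frac{\gamma A}{\e^2},\ \exp\left(\gamma\Bigl(\frac{\ln A}{\e^2\ln(1/\e)}\Bigr)^{1/3}\right)\right\}
\leq T^\star(A,\e)\leq
\max\left\{\frac{\Gamma A}{\e^2},\ \exp\left(\Gamma\Bigl(\frac{\ln A}{\e^2}\Bigr)^{1/3}\right)\right\}.
\]
In particular, $T^\star(A,\e)=\Theta(A/\e^2)$ as soon as $\e\ln A$ exceeds a suitable constant, and $T^\star(A,\e)=\exp\bigl(\e^{-2/3+o(1)}\bigr)$ when $A$ is polynomial in $1/\e$.
\end{corollary}

\begin{proof}
The upper bound follows from~\eqref{eq:up}. Let $T$ be smaller than the left-hand side, with $\gamma\leq1$. If $T\leq A$, then $V(A,T)>\e$ for small $\e$. Otherwise, $A\geq\e^{-2}$ gives $\ln T\leq\max\{2\ln A,\,(A\ln A)^{1/3}\}$, so that~\eqref{eq:low} applies for small $\e$. Moreover $\ln T/\ln A\leq1/\e$, whence $\kappa\leq2\ln(1/\e)$. If the constant $\gamma$ of the corollary is small enough, one of the two terms of~\eqref{eq:low} then exceeds $\e$.
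\end{proof}

\subsection{Comparison with earlier criteria and forecasters.}

\subsubsection{The $\ell^1$--calibration score.}

This score is $\frac1T\sum_P\|b_P\|_1=\frac2T\sum_P\max_F|b_P(F)|$. It dominates $U_T$, and up to a constant it differs from $U_T$ only in the order of the sum and the maximum. For a fixed small $\e$ and large $A$, exchanging the two reduces the number of rounds from $A^{\Theta(1/\e)}$ to $\Theta(A/\e^2)$. The lower bounds for the $\ell^1$--score in~\cite{Peng,FGMS,Tang} thus depend on letting the tested event vary with the forecast, and no analysis that passes through this score can give~\eqref{eq:up}.

\subsubsection{Restricted families of sets.}

Rakhlin, Sridharan, and Tewari~\cite{RST} obtained rates of order $T^{-1/2}$, up to logarithms and factors depending on $A$, when $B$ ranges over balls only. Roth and Shi~\cite{RS} and Rivkin et al.~\cite{Riv} restrict $B$ to the best-response regions of agents who maximize expected utility. Proposition~\ref{pr:tree} shows what is lost by admitting all decision rules: no bound of the form $A^{\Gamma}T^{-\gamma}$ holds for $U_T$. By Corollary~\ref{co:hor}, however, this loss has no effect on the order of the number of rounds once $\e\ln A$ is large.

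\subsubsection{The Brier score.}

The other criterion discussed in~\cite{MS} is the Brier score $\mathrm{Br}_T=\frac1T\sum_P\|b_P\|_2^2/n_P$, where $n_P$ is the number of uses of $P$. Our two constructions also determine its minimax value up to a factor of order $\ln A$.

\begin{corollary}
The forecaster of Section~\ref{sec:up} satisfies $\E\,\mathrm{Br}_T\leq\Gamma\ln A/(\ln T)^3$. If $A\geq17\lceil\log_2T\rceil^2$, then Nature can force $\E\,\mathrm{Br}_T\geq\gamma/(\ln T)^3$ on every forecaster.
\end{corollary}

\begin{proof}
Let $f(b,\nu)=\max\{2x\cdot b-\nu\|x\|_2^2:\|x\|_2\leq\sqrt2\}$. This function is subadditive, is at most $\sqrt8\|b\|_2+2|\nu|$, and equals $\|b\|_2^2/\nu$ when $\nu>0$ and $\|b\|_2\leq\sqrt2\,\nu$. In the notation of Section~\ref{sec:refine}, let $n_\ell$ be the number of uses of tag $\ell$, and let $\nu_\ell\leq\tau$ be the sum over all rounds of the probabilities $w_i$ given to it. Then
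\[
T\,\mathrm{Br}_T\leq\sum_\ell f(\beta_\ell,\nu_\ell)+\sum_\ell f(b_\ell-\beta_\ell,\,n_\ell-\nu_\ell).
\]
Orthogonality of martingale differences gives $\sum_\ell\E\|b_\ell-\beta_\ell\|_2^2\leq2T$ and $\sum_\ell\E(n_\ell-\nu_\ell)^2\leq T$. The second sum therefore has expectation at most $6\sqrt{\Lambda T}$. In the first sum, the tags that are not regular contribute at most $4N\tau^2$. The regular ones have $\nu_\ell=\tau$, and averaging~\eqref{eq:hilb} over $v$ shows that they contribute at most $16T\Delta/H^2$. Proposition~\ref{pr:coarse} now gives the upper bound.

For the lower bound, use~\eqref{eq:tests} with $h=1$ and $k=\lceil\log_2T\rceil$. Each $F^P$ has at most $k+1$ elements, so $\E\sum_P\|b_P\|_2\geq T/(4k\sqrt{k+1})$. The Cauchy--Schwarz and Jensen inequalities give $\E\,\mathrm{Br}_T\geq1/\bigl(16k^2(k+1)\bigr)$.
\end{proof}

For outcomes in a high-dimensional Euclidean ball, the optimal unsquared error is of order $1/\ln T$, by~\cite{FM,Tang}. On the simplex, the first stage improves on this rate whenever $\ln A=o(\ln T)$.

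\end{document}
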